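# The Cost of Cut-Elimination for KB, KDB and KTB: Doubly Exponential Tree Size at Any Depth of Nesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kushida's two-sorted hypersequent calculi admit cut-elimination for twelve of the fifteen basic modal logics. For the other three, KB, KDB and KTB, he suggests that sequents may have to be nested more deeply. This paper shows that no depth of nesting gives these three a cut-elimination theorem of comparable cost. First we construct theorems $A_n$ of KB, of length $O(n)$, which have proofs with $O(n)$ inferences when cut is allowed. Then we prove that every tree-like cut-free proof of $A_n$ has at least $2^{n^n}$ leaves and height at least $n^n$. This holds, for all large $n$, in every nested sequent calculus given by rule schemata of bounded rank that are sound on reflexive symmetric models. Here "cut-free" requires only that the modal formulas in the proof be subformulas of $A_n$ with the proper polarity. The bound is optimal: for tree-like proofs, cut-elimination costs $2^{2^{\Theta(n\log n)}}$ for the three logics, against $2^{O(n^3)}$ for the other twelve.

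## 1 Introduction

The basic modal logics are K and its extensions with the axioms $D,T,4,B,5$. Kushida [7] treats all fifteen of them by hypersequents with two sorts of sequents, modalized and non-modalized. He proves cut-elimination for twelve. For KB, KDB and KTB he proposes a counter-example, and asks whether cut-elimination can be recovered, if necessary with deeper nesting.

With unrestricted nesting, cut-free calculi for these three logics are known. Brünnler [1] gives nested sequent calculi for all fifteen logics, and Goré and Lellmann [5] give a linear nested calculus for KB. Moreover, the three logics are decidable in polynomial space, like K and S4. One might therefore expect a suitable framework to remove the difference between the three and the twelve.

We show that the difference remains in the size of proofs. Start from a proof of a formula with $n$ inferences in Kushida's calculus, cuts included. The best tree-like cut-free proof has, in the worst case, the following size and height.

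| Logics | Cut-free calculus | Size | Height |
|---|---|---|---|
| the twelve | Kushida's hypersequents | $2^{O(n^3)}$ | $n^{O(1)}$ |
| KB, KDB, KTB | nested sequents | $2^{2^{\Theta(n\log n)}}$ | $2^{\Theta(n\log n)}$ |

The main result is the lower bound in the second row, and it does not depend on a choice of rules. It covers every set of sound schematic rules on nested sequents in which each rule inspects formulas to a bounded depth and displays a tree of bounded diameter. The rules may be infinite in number, have any number of premises, copy contexts and change the root. We require that the proof respect the polarity of modal subformulas, as cut-free proofs do. Cuts on $\Box$-free formulas are allowed. This is sharp, since cuts on one subformula of modal depth $1$ reduce the height for our examples to a polynomial.

In classical propositional logic, cut-elimination costs one exponential: see Buss [2] for the upper bound and Statman [11] for an exponential speed-up. Kushida uses Buss' reduction for propositional cut formulas and observes that it does not extend to modal ones. Hrubeš [6] proves exponential lower bounds even with cut, for K, K4, S4 and GL. We know of no earlier lower bound above one exponential for cut-free proofs in KB, KDB or KTB. Takano [12] obtains the subformula property for symmetric logics by keeping analytic cuts; see also [3]. Our result shows how much such cuts can save.

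Two ideas are borrowed. Arguments that range over a whole class of rule schemata go back at least to López-Escobar [9], and Lellmann [8] uses them for modal hypersequents; they are used there to show that calculi do not exist. Our counting of leaves is an adversary argument in the style of Pudlák and Impagliazzo [10]. The upper bounds use familiar saturation methods.

This paper is organized as follows. In §2, we fix the proof systems. In §3, we define the formulas $A_n$ and give their short proofs with cut. In §4, we prove the lower bound. In §5, we prove the upper bounds and obtain the table. In §6, we state the limits of the result.

## 2 Proof Systems

Formulas are built from variables and $\bot$ by $\neg,\wedge,\Box$. The symbols $\top,\vee,\supset$ and $\Diamond=\neg\Box\neg$ are abbreviations. In the *length* of a formula a variable counts as one symbol. We use the usual Kripke completeness of the fifteen logics, and divide them as in [7].

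- $\alpha$: K, D, T, K4, KD4, S4.
- $\beta$: K5, K45, KD5, KD45, KB5, S5.
- $\gamma$: KB, KDB, KTB.

Proofs are trees. The *size* of a proof is the number of its inferences, initial sequents included. Its *height* is the largest number of inferences on a branch.

### 2.1 Two-Sorted Hypersequents

A hypersequent is a finite multiset of sequents $\Gamma\to\Delta$ and $\Gamma\Rightarrow\Delta$, read disjunctively. The first sort means $\bigwedge\Gamma\supset\bigvee\Delta$, and the second means its necessitation. We write $\gg$ for either turnstile. A superscript gives the sort of all the sequents it is attached to.

The initial sequents are $A\gg A$, for any $A$, and $\bot\gg$. Both sorts have the usual rules for $\neg$ and $\wedge$, weakening, contraction and cut. There are also external weakening, *merge*, which joins two sequents of the same sort, and *split*, which divides a $\to$-sequent. The modal rules are as follows.

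| Rule | Premise | Conclusion |
|---|---|---|
| $nec_1$ | $\mathcal H\mid\ \Rightarrow A$ | $\mathcal H\mid\ \to\Box A$ |
| $nec_2$ | $S^\to$ | $S^\Rightarrow$ |
| $K$ | $\mathcal H\mid A,\Gamma\Rightarrow\Delta$ | $\mathcal H\mid\Box A\to\ \mid\Gamma\Rightarrow\Delta$ |
| $D$ | $\mathcal H\mid\ \Rightarrow$ | $\mathcal H\mid\ \to$ |
| $T_1$ | $\mathcal H\mid A,\Gamma\gg\Delta$ | $\mathcal H\mid\Box A,\Gamma\gg\Delta$ |
| $T_2$ | $\mathcal H\mid S^\Rightarrow$ | $\mathcal H\mid S^\to$ |
| $4_r$ | $\mathcal H\mid\ \Rightarrow A$ | $\mathcal H\mid\ \Rightarrow\Box A$ |
| $4_l$ | $\mathcal H\mid\Box A,\Gamma\Rightarrow\Delta$ | $\mathcal H\mid\Box A\to\ \mid\Gamma\Rightarrow\Delta$ |
| $B_1$ | $\mathcal H\mid A,\Gamma\to\Delta$ | $\mathcal H\mid\Box A\Rightarrow\ \mid\Gamma\to\Delta$ |
| $B_2$ | $\mathcal H^\Rightarrow\mid S^\to$ | $\mathcal H^\to\mid S^\Rightarrow$ |
| $5_1$ | $\mathcal H\mid\Box A,\Gamma\to\Delta$ | $\mathcal H\mid\Box A\Rightarrow\ \mid\Gamma\to\Delta$ |
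| $5_2$ | $\mathcal H^\Rightarrow\mid S^\to$ | $\mathcal H^\Rightarrow\mid S^\Rightarrow$ |
| $B_25$ | $\mathcal H^\Rightarrow\mid\mathcal I^\Rightarrow\mid S^\to$ | $\mathcal H^\Rightarrow\mid\mathcal I^\to\mid S^\Rightarrow$ |

The calculus $\mathsf M_H$ has the first three rules and those named after the axioms of $\mathsf M$. In particular, $\mathsf{S5}_H$ has the rules for $T,4,5$, and $\mathsf{KB5}_H$ has $5_1,5_2,B_1,B_25$. From [7] we use Theorem 3.1: with cut, $\to A$ is provable in $\mathsf M_H$ if and only if $A$ is a theorem of $\mathsf M$.

### 2.2 Local Calculi

We write $+A$ for an antecedent occurrence of $A$ and $-A$ for a succedent occurrence. The *signed subformulas* of a signed formula are obtained as usual: the sign changes under $\neg$ and is kept under $\wedge$ and $\Box$. At a world, $+A$ *holds* if $A$ is true, and $-A$ *holds* if $A$ is false.

A *nested sequent* is a finite tree whose nodes carry finite multisets of signed formulas. A two-sorted hypersequent is the case in which the root carries all the $\to$-sequents and each $\Rightarrow$-sequent is a child. A proof of $A$ is a proof of the single node carrying $-A$.

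A *realization* of a nested sequent in a symmetric model maps nodes to worlds so that adjacent nodes go to related worlds, and each signed formula holds at the image of its node. Thus a realization is a refutation of the sequent. The choice of the root does not matter.

**Definition 2.1.** A *schema* is a list $S_0;S_1,\dots,S_m$, with $m\ge0$, of nested sequents whose nodes may also carry *context variables*.

A substitution $\sigma$ assigns a formula to each propositional variable and a rooted nested sequent to each context variable. To form $\sigma S_i$, substitute in the formulas, and replace each occurrence of a context variable $Y$ at a node by a copy of $\sigma Y$ whose root is identified with that node. An *instance* of the schema has conclusion $\sigma S_0$ and premises $\sigma S_1,\dots,\sigma S_m$, each with any choice of root.

The schema is *sound* if every reflexive symmetric model that realizes $S_0$ also realizes one of $S_1,\dots,S_m$. Here context variables are read as propositional variables with sign $+$.

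The schema has *rank at most $c$* if each tree $S_i$ has diameter at most $c$, and each formula in the schema has at most $c$ connectives on any path of its parse tree. A *local calculus of rank $c$* is any set of sound schemata of rank at most $c$.

Every finite set of sound schemata is a local calculus. The rank puts no bound on the nesting depth of the instances. A deep rule with a one-hole context fits the definition: take the hole as the root, and the context becomes one context variable. The calculi $\mathsf M_H$ for $\mathsf M$ in $\gamma$ are local of rank $2$, where $B_2$ gives one schema for each number of sequents in $\mathcal H$.

**Definition 2.2.** A proof of $A$ is *polarized* if every signed formula in it is either $\Box$-free or a signed subformula of $-A$.

For $\mathsf M$ in $\gamma$, we also use a two-sided version $\mathsf M_N$ of Brünnler's calculus [1]. A nested sequent is initial if some node carries $+\bot$, or both $+A$ and $-A$. The rules are read upwards and retain their principal formula.

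- For $\pm\neg A$ at a node, add $\mp A$ there.
- For $+(A\wedge B)$, add $+A$ and $+B$. For $-(A\wedge B)$, form two premises, adding $-A$ in one and $-B$ in the other.
- For $-\Box A$, add a new child carrying $-A$.
- For $+\Box A$, add $+A$ to a child or to the parent. In KTB, it may also be added to the node itself.
- In KDB, add an empty child to a node.

This calculus is local of rank $2$. In $\mathsf M_H$ and in $\mathsf M_N$ with cut, a proof is polarized whenever all its cut formulas are $\Box$-free.

## 3 The Formulas and Their Proofs with Cut

Fix $n\ge2$. Our formula describes a depth-first traversal of a tree with $n^n$ leaves, together with the demand that the traversal never finish. With cut, this is refuted by induction on the levels of the tree. Without cut, the proof will have to follow the traversal.

We first give a direction to the symmetric relation. Let
$$C_0=q\wedge q',\qquad C_1=q\wedge\neg q',\qquad C_2=\neg q\wedge q',$$
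with indices read modulo $3$. These formulas are pairwise contradictory. Put
$$[\downarrow]B=\bigwedge_{k<3}\bigl(C_k\supset\Box(C_{k+1}\supset B)\bigr),\qquad
[\uparrow]B=\bigwedge_{k<3}\bigl(C_k\supset\Box(C_{k-1}\supset B)\bigr),$$
and $\langle\downarrow\rangle B=\neg[\downarrow]\neg B$. In a symmetric model, $[\downarrow]$ and $[\uparrow]$ are the boxes of two mutually converse relations.

The variables $r,t,l$ will mark the root, the inner nodes and the leaves, and $p_i$ will mark the $i$-th children. The formula $\Diamond g$ will say that a node has been entered, and $\Diamond f$ that it has been finished. For $1\le i\le n$, put
$$Z_i=[\downarrow](p_i\supset\Diamond g),\qquad Z_{n+1}=\Diamond f,$$
$$P_i=\bigwedge_{j\le i}\langle\downarrow\rangle p_j,\qquad Q_i=\bigwedge_{j\le i}\bigl(p_j\supset[\uparrow]Z_{j+1}\bigr),$$
where conjunctions associate to the left. With two more variables $a,b$, put
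$$I=\neg^{2n}\Box\neg a\ \wedge\ \neg^{2n}\Box\neg b,\qquad J=\neg I.$$
The formula $J$ is equivalent to $\Diamond a\vee\Diamond b$. The negations prevent a rule of small rank from seeing $I$ and its boxes at once.

Let $G$ be the conjunction of
$$\begin{aligned}
G_1&=t\supset P_n,\\
G_2&=g\supset\Box\bigl(Z_1\wedge(l\supset\Diamond^nJ)\bigr),\\
G_3&=(a\vee b)\supset\Box^{n+1}(l\supset\Diamond f),\\
G_4&=f\supset\Box(\neg r\wedge Q_n).
\end{aligned}$$
Let $X_n=C_n\wedge l$, and $X_k=C_k\wedge t\wedge\Box(C_{k+1}\supset X_{k+1})$ for $k<n$. Finally, put
$$F_n=r\wedge\Diamond g\wedge X_0\wedge\Box^{2n}(G\wedge\Box G),\qquad A_n=\neg F_n.$$
The length of $A_n$ is $O(n)$.

**Theorem 3.1.** *The formula $A_n$ has a proof in $\mathsf{KB}_H$ of size $O(n)$, in which every formula has length $O(n^2)$.*

*Proof.* A *step* derives a formula from at most two earlier ones, using each of them once. It may use necessitation and modus ponens with a substitution instance of a theorem of KB, taken from a finite list independent of $n$. Proofs in $\mathsf{KB}_H$ are closed under substitution, so a step costs $O(1)$ inferences. We justify the steps in symmetric models. Each justification treats the subformulas depending on $n$ as variables.

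Put $W=\Diamond g\supset\Diamond f$. Put $E_0(B)=B$ and $E_{k+1}(B)=B\wedge\Box E_k(B)$, so that $E_k(B)$ says that $B$ holds within distance $k$.

First, for $1\le i\le n$, we derive
$$P_i\wedge[\downarrow](\Diamond g\supset Q_i)\wedge Z_1\ \supset\ Z_{i+1}.\tag{1}$$
Each $i$ takes one step. Indeed, the antecedent gives $Z_i$, trivially if $i=1$ and by the preceding case otherwise. There is a $\downarrow$-successor with $p_i$. It satisfies $\Diamond g$, hence $Q_i$, hence $[\uparrow]Z_{i+1}$. So $Z_{i+1}$ holds at the original world.

One more step gives the formula
$$\Lambda:\qquad t\wedge E_2(G)\wedge[\downarrow]W\ \supset\ W.\tag{2}$$
Assume its antecedent and $\Diamond g$. Then $G_1$ gives $P_n$, and $G_2$ at a $g$-neighbour gives $Z_1$ by symmetry. From $[\downarrow]W$ and $G_4$ we get $[\downarrow](\Diamond g\supset Q_n)$. Now (1) gives $Z_{n+1}=\Diamond f$.

Next, for any $B$, we derive in $k+1$ steps
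$$\Box^k(B\wedge\Box B)\supset\bigl(\Diamond\top\supset E_{k+1}(B)\bigr).\tag{3}$$
The case $k=0$ is trivial. For the next case, necessitate (3) and use the theorem $\Box\Diamond\top$ to obtain $\Box E_{k+1}(B)$. This gives $\Box\Box B$, which with $\Diamond\top$ gives $B$.

For the leaves, $O(n)$ steps give $J\supset\Diamond(a\vee b)$. Then we derive
$$\Diamond^kJ\wedge E_{k+1}(G)\ \supset\ \Box^{n-k}(l\supset\Diamond f)$$
for $k=0,\dots,n$, in one step each. The case $k=0$ uses $G_3$, and every case uses $\Diamond\Box B\supset B$. With $G_2$, the case $k=n$ yields
$$l\wedge E_{n+1}(G)\ \supset\ W.\tag{4}$$

Now, for $k=n,\dots,0$, we derive
$$X_k\wedge E_{2n+1-k}(G)\wedge E_{n+1-k}(\Lambda)\ \supset\ W,\tag{5}$$
again in one step each. The case $k=n$ follows from (4). For $k<n$, necessitate the case $k+1$. The antecedent of (5) then gives $C_k$ and $\Box(C_{k+1}\supset W)$, and so $[\downarrow]W$. It also gives $t$, $E_2(G)$ and $\Lambda$, and so $W$.

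From two copies of the proof of (2) we get $\Lambda\wedge\Box\Lambda$. After $n$ necessitations, (3) gives $\Diamond\top\supset E_{n+1}(\Lambda)$. Also by (3), $F_n$ implies $E_{2n+1}(G)$. Thus $F_n$ implies $W$ by (5), and hence $\Diamond f$. By $G_4$ it implies $\neg r$, a contradiction. We have used $O(n)$ steps, and the formulas have the stated length. ∎

## 4 Failure of Short Cut-Free Proofs for KB, KDB and KTB

Call a signed formula *admissible* if it is $\Box$-free or a signed subformula of $-A_n$. We construct approximate models of $F_n$, one for each stage of the traversal. Then we show that a polarized proof must branch at every stage.

### 4.1 The Models

The *tree worlds* are the sequences over $\{1,\dots,n\}$ of length at most $n$, with an edge between each parent and child. At a sequence of length $k$:

- $C_k$ is true;
- $r$ is true iff $k=0$, $t$ is true iff $k<n$, and $l$ is true iff $k=n$;
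- $p_i$ is true iff the last entry is $i$;
- $g,f,a,b$ are false.

We add *auxiliary worlds*, at which all variables are false unless stated otherwise. To *enter* a tree world is to attach to it a new world where $g$ is true. To *finish* it is to attach a new world where $f$ is true. To *open* a leaf is to attach to it a new path with $n$ edges, whose far end is the *tip* of the leaf. To *close* the leaf with $\varepsilon\in\{a,b\}$ is to attach to its tip a new world where $\varepsilon$ is true. Two worlds are related if they are equal or joined by an edge.

The *traversal* of an inner node enters it, traverses its children in order, and finishes it. The traversal of a leaf enters, opens, closes and finishes it.

Let $w$ be a word over $\{a,b\}$ with $|w|<n^n$. Traverse the root, closing the first $|w|$ leaves with the letters of $w$, and stop just after opening the next leaf. Let $\mathfrak M_w$ be the resulting reflexive symmetric model, and $u_w$ the tip of that last leaf. The root of $\mathfrak M_w$ is not finished. Tips of different leaves are at distance at least $2n+2$.

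We use three evaluations of formulas in $\mathfrak M_w$. Each follows the usual truth clauses, with one exception.

- Under $\Vdash_w$, the formula $I$ is declared false at $u_w$.
- Under $\Vdash_w^\varepsilon$, for $\varepsilon\in\{a,b\}$, the formula $\Box\neg\varepsilon$ is declared false at $u_w$.

Realizations under these evaluations are defined as before.

An *$\varepsilon$-piece* is an admissible signed formula of the form $\pm\neg^j\Box\neg\varepsilon$. Its sign is such that it asserts $\Diamond\varepsilon$. We note two facts.

**F1.** If an admissible formula is not an $\varepsilon$-piece, every occurrence of $\Box\neg\varepsilon$ in it lies inside an occurrence of $I$, and so below at least $2n+1$ connectives.

**F2.** An admissible formula $\varphi$ holds at $x$ under $\Vdash_w^\varepsilon$ if and only if either it holds at $x$ under $\Vdash_w$, or $x=u_w$ and $\varphi$ is an $\varepsilon$-piece.

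Fact F1 is read off from the definition of $F_n$. For F2, the two evaluations agree on $I$: both make it false at $u_w$, and both give it its ordinary value elsewhere. By F1 they then agree on all admissible formulas except the $\varepsilon$-pieces. On these they differ only at $u_w$, which has no $\varepsilon$-neighbour.

**Lemma 4.1.** *Under $\Vdash_w$, the formula $G$ is true at every world, and $F_n$ is true at the root.*

*Proof.* The $\downarrow$-successors of a tree world are its children, and its only $\uparrow$-successor, if any, is its parent. So $G_1$ is true everywhere, and $X_k$ is true at the tree worlds of length $k$. The formulas under the outer boxes of $G_2,G_3,G_4$, namely
$$Z_1\wedge(l\supset\Diamond^nJ),\qquad l\supset\Diamond f,\qquad \neg r\wedge Q_n,\tag{6}$$
are true at every auxiliary world. It remains to check them at the relevant tree worlds.

For $G_2$, let $x$ be entered. If $x$ is an inner node, its first child is entered, so $Z_1$ is true. If $x$ is a leaf, $Z_1$ is vacuously true and $x$ is opened. Then $J$ is true at its tip, either because the leaf is closed or by declaration.

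For $G_3$, the only leaf within distance $n+1$ of an $a$-world or a $b$-world is the leaf closed by that world. This leaf is finished.

For $G_4$, let $x$ be finished. Then $x$ is not the root, so it is the $i$-th child of some $y$. If $i<n$, the next child of $y$ is entered. If $i=n$, then $y$ is finished. In both cases $Z_{i+1}$ is true at $y$.

Since the root is entered, the claim about $F_n$ follows. ∎

**Lemma 4.2.** *Let $|w|+1<n^n$. If an admissible formula holds at a world $x$ of $\mathfrak M_w$ under $\Vdash_w^\varepsilon$, it holds at $x$ under $\Vdash_{w\varepsilon}$.*

*Proof.* The model $\mathfrak M_{w\varepsilon}$ extends $\mathfrak M_w$ by auxiliary worlds, without changing the old valuations or distances. The exception in $\Vdash_{w\varepsilon}$ concerns a new world. We proceed by induction on the formula. The atomic and propositional cases are immediate.

*Case 1.* The formula is $-\Box B$. If it holds by declaration, then $x=u_w$ and $B=\neg\varepsilon$, and $x$ has an $\varepsilon$-neighbour in $\mathfrak M_{w\varepsilon}$. Otherwise it has a witness in $\mathfrak M_w$, which remains a witness by the induction hypothesis.

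*Case 2.* The formula is $+\Box B$. By inspection of $F_n$, it has the form $+\Box^kB'$ with $k\ge1$, where $B'$ is one of the following:

- an implication with some $C_j$ as antecedent;
- one of the formulas (6);
- $G$ or $G\wedge\Box G$.

Each such $B'$ is true at every auxiliary world under $\Vdash_{w\varepsilon}$; for the last two this is Lemma 4.1. By assumption and reflexivity, $B'$ is true under $\Vdash_w^\varepsilon$ at every old world within distance $k$ of $x$. It stays true there by the induction hypothesis, and it is true at the new worlds. So $\Box^kB'$ is true at $x$. ∎

### 4.2 The Lower Bound

The next lemma is the only place where the rules are examined.

**Lemma 4.3.** *Consider an instance of a sound schema of rank at most $2n$, in which all signed formulas are admissible. Suppose that its conclusion is realized under $\Vdash_w$. Then one of the following holds.*

1. *Some premise is realized under $\Vdash_w$.*
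2. *There are two different premises, one realized under $\Vdash_w^a$ and the other under $\Vdash_w^b$.*

*Proof.* Let $S_0;S_1,\dots,S_m$ be the schema and $\sigma$ the substitution. For each $\varepsilon\in\{a,b\}$, define an ordinary model $\mathfrak N_\varepsilon$ on the frame of $\mathfrak M_w$ as follows.

- A propositional variable $v$ is true at $x$ iff $\sigma v$ is true at $x$ under $\Vdash_w^\varepsilon$.
- A context variable $Y$ is true at $x$ iff $\sigma Y$ has a realization under $\Vdash_w$ that sends its root to $x$.

We claim that, for every signed formula $\varphi$ of the schema and every world $x$,
$$x\Vdash_w\sigma\varphi\quad\Longrightarrow\quad\mathfrak N_\varepsilon,x\models\varphi\quad\Longrightarrow\quad x\Vdash_w^\varepsilon\sigma\varphi.\tag{7}$$
By F2, it suffices to show that the middle statement is equivalent to one of the outer two.

*Case 1.* No subformula $\Box B$ of $\varphi$ has $\sigma(\Box B)=\Box\neg\varepsilon$. Then the exception in $\Vdash_w^\varepsilon$ is never met in an induction on $\varphi$. So the middle statement is equivalent to the right one.

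*Case 2.* There is such a subformula. It lies below fewer than $2n$ connectives in $\varphi$, and so does the corresponding occurrence in $\sigma\varphi$. By F1, $\sigma\varphi$ is an $\varepsilon$-piece. Hence $\varphi$ is $\pm\neg^j\Box B$ with $\sigma B=\neg\varepsilon$, and $\mathfrak N_\varepsilon$ gives $\varphi$ the ordinary value of $\sigma\varphi$ in $\mathfrak M_w$. So the middle statement is equivalent to the left one.

This proves (7). By its first implication and the valuation of the context variables, $S_0$ is realized in $\mathfrak N_\varepsilon$. By soundness, some $S_{i(\varepsilon)}$ with $i(\varepsilon)\ge1$ has a realization $\rho_\varepsilon$ in $\mathfrak N_\varepsilon$.

By the second implication and F2, $\rho_\varepsilon$ extends to a realization of $\sigma S_{i(\varepsilon)}$ under $\Vdash_w^\varepsilon$. We choose the extension so that all formulas supplied by context variables hold under $\Vdash_w$.

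Suppose that (1) fails. Then, for each $\varepsilon$, some formula of this premise does not hold under $\Vdash_w$. By F2, there are a node $y_\varepsilon$ of $S_{i(\varepsilon)}$ and a formula $\varphi_\varepsilon$ at that node such that $\sigma\varphi_\varepsilon$ is an $\varepsilon$-piece and $\rho_\varepsilon(y_\varepsilon)=u_w$.

Suppose that $i(a)=i(b)$. Then $y_a$ and $y_b$ are nodes of one tree of diameter at most $2n$, so $\rho_a(y_b)$ is within distance $2n$ of $u_w$. The $b$-piece $\sigma\varphi_b$ holds at $\rho_a(y_b)$ under $\Vdash_w^a$, where it has its ordinary meaning $\Diamond b$. Thus $\rho_a(y_b)$ is either the tip of a leaf closed with $b$ or the $b$-world attached to that tip. Both are at distance at least $2n+2$ from $u_w$, a contradiction. Hence $i(a)\ne i(b)$, and (2) holds. ∎

**Theorem 4.4 (Lower Bound).** *In a local calculus of rank at most $2n$, every polarized proof of $A_n$ has at least $2^{n^n}$ leaves and height at least $n^n$.*

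*Proof.* We show the following by induction on subproofs: if the end sequent of a subproof is realized under $\Vdash_w$, the subproof has at least $2^{n^n-|w|}$ leaves and height at least $n^n-|w|$.

Apply Lemma 4.3 to its last inference. In particular, this inference has a premise. In case (1), apply the induction hypothesis to that premise with the same $w$.

In case (2), suppose first that $|w|=n^n-1$. Then the two premises already give two leaves, as required. Otherwise, by Lemma 4.2, they are realized under $\Vdash_{wa}$ and $\Vdash_{wb}$. Each of their subproofs has at least $2^{n^n-|w|-1}$ leaves and height at least $n^n-|w|-1$, and the claim follows.

By Lemma 4.1, the end sequent of the whole proof is realized under $\Vdash_w$ for the empty word $w$. ∎

The height bound also holds when subproofs may be shared, since unfolding a proof into a tree preserves its height.

### 4.3 On the Role of Polarity

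The formula $\Diamond f$ occurs in $F_n$ only positively. Allowing its other sign is enough to destroy the bound.

**Proposition 4.5.** *In $\mathsf{KB}_N$ with cut on the single formula $\Diamond f$, the formula $A_n$ has a proof of height $O(n^3)$.*

*Proof.* Decompose $-A_n$ and create a child of the root from $+\Diamond g$. Now $+G$ can be brought to any node of depth at most $2n+1$ in $O(n)$ inferences. To do so, pass $+\Box^{2n}(G\wedge\Box G)$ along a walk of length $2n$ from the root to that node or to its parent.

Call a node *stuck at level $k$* if it has depth $k$ and carries $+X_k$, $+\Diamond g$ and $-\Diamond f$. Cut on $\Diamond f$ at the root. The branch with $+\Diamond f$ is closed by $G_4$. On the other branch, the root is stuck at level $0$.

Let $x$ be stuck at level $k<n$. Obtain $+Z_1$ at $x$ by $G_2$. Given $+Z_i$, use $G_1$ to create a child with $+p_i$, which then receives $+X_{k+1}$ and $+\Diamond g$. Cut on $\Diamond f$ at this child. On one branch, the child is stuck at level $k+1$. On the other, $G_4$ gives $+Z_{i+1}$ at $x$, which closes the branch when $i=n$.

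At a node stuck at level $n$, the formulas $G_2$ and $G_3$ give $+\Diamond f$ as in the derivation of (4). Each level adds $O(n^2)$ inferences to a branch. ∎

## 5 Cut-Elimination

We now prove the upper bounds. They are stated in terms of the number of distinct subformulas, so we first relate this number to the size of a proof.

**Lemma 5.1.** *If $A$ has a proof of size $n$ in $\mathsf M_H$, it is a substitution instance of a theorem of $\mathsf M$ with at most $2n+1$ distinct subformulas.*

*Proof.* Each inference displays at most one compound formula $\neg B$, $B\wedge C$ or $\Box B$ in its rule. Let $\Phi$ be the set of these formulas, so that $|\Phi|\le n$.

Define a translation $*$ which fixes the variables and $\bot$. It commutes with the main connective of each formula in $\Phi$, and sends every other compound formula $B$ to a fresh variable $v_B$. The translation preserves every inference of the proof, so $A^*$ is a theorem. It has at most $n$ distinct compound subformulas, and therefore at most $2n+1$ distinct subformulas. Substituting $B$ for each $v_B$ gives back $A$. ∎

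**Theorem 5.2 (Cut-Elimination for $\gamma$).** *Let $\mathsf M$ be in $\gamma$. A theorem $A$ of $\mathsf M$ with $s$ distinct subformulas has a cut-free proof in $\mathsf M_N$ of height $2^{O(s\log s)}$ and size $2^{2^{O(s\log s)}}$.*

*Proof.* Start from $-A$. In KDB, first add one empty child to the root. Apply the other rules whenever they add a new signed formula to every premise, using the rule for $-\Box B$ just once for each node and formula.

If $A$ has modal depth $d$, the formulas at a node of depth $k$ have modal depth at most $d-k$. So the tree has depth at most $s$, and each node has at most $s+1$ children. There are at most $(s+2)^s$ nodes, each carrying at most $2s$ distinct signed formulas. This bounds the height, and the size bound follows because the rules have at most two premises.

Suppose that a branch ends in a sequent which is not initial. Make its tree a symmetric model, adding loops in KTB, with a variable true exactly where it occurs with sign $+$. In KDB the model is serial, since the tree has at least two nodes. By induction on formulas, every signed formula holds at its node. This refutes $A$, a contradiction. ∎

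**Theorem 5.3 (Cut-Elimination for $\alpha$ and $\beta$).** *Let $\mathsf M$ be in $\alpha$ or $\beta$. A theorem $A$ of $\mathsf M$ with $s$ distinct subformulas has a cut-free proof in $\mathsf M_H$ of height $s^{O(1)}$ and size $2^{O(s^3)}$.*

*Proof.* The structural rules let us treat the sides of sequents as sets, duplicate and discard sequents, and keep at most one $\to$-sequent. We build the proof upwards from *moves*. Each move is a cut-free derivation with at most two open premises and $s^{O(1)}$ inferences. A propositional move decomposes a formula and retains it. A branch is *closed* when a sequent contains $+\bot$, or both $+B$ and $-B$. It suffices to close every branch within $O(s^3)$ moves.

*Case 1.* $\mathsf M$ is in $\alpha$. We use the cut-free completeness of the following standard sequent calculi (see [4]). They have the propositional moves. In T and S4, they also have the move adding $B$ to an antecedent that contains $\Box B$. Finally, they have a *jump* from $\Gamma\to\Delta$, where $\Sigma=\{B:\Box B\in\Gamma\}$, to
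$$\Sigma\to C\quad\text{in K, D, T},\qquad\qquad\Sigma,\Box\Sigma\to C\quad\text{in K4, KD4, S4}.$$
Here $\Box C\in\Delta$, and in D and KD4 the succedent may instead be empty. A jump is derived in $\mathsf M_H$ by $nec_1$ or $D$, then $K$ and, where needed, $4_l$, and then $nec_2$.

Take a proof with the fewest moves, so that no sequent repeats on a branch. Between jumps the sequent grows, so there are at most $2s$ moves between them. In K, D and T each jump lowers the modal depth, so a branch has at most $s$ jumps. In the other three logics, $\Sigma$ never decreases along a branch, and the premise of a jump is determined by $\Sigma$ and $C$. So a branch has at most $(s+1)^2$ jumps.

*Case 2.* $\mathsf M$ is in $\beta$. Consider first a non-empty hypersequent of at most $s+1$ sequents, all of sort $\Rightarrow$ and made of subformulas of $A$. Suppose that it is valid in every model with the universal relation.

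We can duplicate any of its sequents and change the copy into a $\to$-sequent by $5_2$. Hence, by $K$, a formula $+\Box B$ in any sequent lets us add $+B$ to any sequent. By $nec_1$, a formula $-\Box B$ lets us add the sequent $\Rightarrow B$, which we do just once for each $B$. Saturating under these moves and the propositional ones takes $O(s^2)$ moves on a branch. A saturated branch that is not closed would give a countermodel with the universal relation on its sequents. So all branches close.

It remains to reach such a hypersequent from $\to A$. In S5, apply $T_2$. In the other logics, saturate propositionally, and let $\Gamma\to\Delta$ end a branch that is not closed. It is valid in $\mathsf M$, since $A\in\Delta$.

Create $\Rightarrow C$ for each $\Box C\in\Delta$ by $nec_1$. In KD5 and KD45, also create an empty $\Rightarrow$-sequent by $D$. At least one sequent is created, since otherwise a single irreflexive world would refute $\Gamma\to\Delta$.

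*Subcase a.* $\mathsf M$ is KB5. Apply $B_25$ and discard all the created sequents. This leaves $\Gamma\Rightarrow\Delta$, which is valid in models with the universal relation.

*Subcase b.* $\mathsf M$ is K5, KD5, K45 or KD45. For each $\Box B\in\Gamma$, add $+B$ to every created sequent by $K$. In K45 and KD45, also add $+\Box B$ by $4_l$. Then discard $\Gamma\to\Delta$.

Suppose that the remaining hypersequent has a countermodel with the universal relation. Add a new world whose true variables are those in $\Gamma$. In K5 and KD5, let it see one world refuting each remaining sequent. In K45 and KD45, let it see all the old worlds. The result is a model of $\mathsf M$ in which the new world refutes $\Gamma\to\Delta$, a contradiction. So the remaining hypersequent is of the required kind. ∎

We can now establish the table of §1.

**Theorem 5.4.** *Let $\mathsf M$ be a basic modal logic. Consider the formulas having a proof of size at most $n$ in $\mathsf M_H$, with cut.*

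1. *If $\mathsf M$ is in $\alpha$ or $\beta$, they all have cut-free proofs in $\mathsf M_H$ of size $2^{O(n^3)}$ and height $n^{O(1)}$.*
2. *If $\mathsf M$ is in $\gamma$, the least size of a cut-free proof in $\mathsf M_N$ is $2^{2^{\Theta(n\log n)}}$ in the worst case, and the least height is $2^{\Theta(n\log n)}$. No local calculus has polarized proofs of these formulas within size $2^{2^{o(n\log n)}}$, or within height $2^{o(n\log n)}$.*

*The same statements hold for the theorems of $\mathsf M$ of length at most $n$.*

*Proof.* The upper bounds follow from Lemma 5.1 and Theorems 5.2 and 5.3, since cut-free proofs are closed under substitution. A formula of length $n$ has at most $n$ subformulas.

For the lower bounds, $\mathsf{KB}_H$ is contained in $\mathsf M_H$ for each $\mathsf M$ in $\gamma$. By Theorem 3.1, there is a constant $\delta>0$ such that, for large $n$ and $m=\lfloor\delta n\rfloor$, the formula $A_m$ has length at most $n$ and a proof of size at most $n$. A fixed local calculus has rank at most $2m$ for large $n$. Theorem 4.4 then applies, with $m^m=2^{\Omega(n\log n)}$. ∎

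## 6 Concluding Remarks

Among the fifteen basic modal logics, the three excluded from Kushida's theorem are exactly those whose cut-free proofs need exponential height and doubly exponential tree size. Deeper nesting restores cut-elimination for them, but no local calculus brings its cost near that of the other twelve. The cuts responsible are very simple: for the formulas $A_n$, all $\Box$-free cuts together leave the lower bound intact, while cuts on $\Diamond f$ remove it.

The size bound concerns tree-like proofs. For proofs with shared subproofs, we have proved only the height bound. The result does not cover systems that rewrite at unbounded depth inside formulas, and it does not address the least nesting depth at which cut-free proofs exist. We have also not shown that the exponent $3$ in Theorem 5.3 is optimal.
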